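\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,lined]{algorithm2e}
\usepackage{times}
\usepackage{fullpage}

\newcommand{\ok}{\textsc{Pack-Approx}}
\newcommand{\makepack}{\textsc{Make-Pack}}
\newcommand{\cosched}[1]{\textsc{$#1$-in-$p$-CoSchedule}}
\newcommand{\tmax}{t_{\max}}
\newcommand{\sopt}{\sigma_{\mathrm{opt}}}
\newcommand{\is}{i^{\star}}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Analysis of \ok\\ for Co-Scheduling Monotonic Parallel Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits \ok, an algorithm of Aupy, Shantharam, Benoit, Robert and
Raghavan that groups parallel tasks into packs executed one after the other.
They proved that it is a $3$-approximation when execution times are
non-increasing and work is non-decreasing in the number of processors, and
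when the number of tasks in a pack is unrestricted. We give a short proof of
this theorem, under the same hypotheses, that needs no strip-packing bound.
It looks at an iteration in which all tasks with several processors fit in the
first pack, so that every pack but the last is full. A separate and slightly
longer argument shows, still under the same hypotheses, that the algorithm is
a $2$-approximation. No smaller constant holds for all platform sizes.
\end{abstract}

\section{Introduction}

Most parallel applications lose efficiency as they receive more processors, so
it often pays to run several of them side by side. In the model of Aupy et
al.~\cite{aupy}, the applications are grouped into \emph{packs}. The members
of a pack start together and share the $p$ processors, and the next pack waits
until all of them have finished. One must choose both the packs and the number
of processors of each task, so as to finish as early as possible.

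The central guarantee of~\cite{aupy}, its Theorem~5, is that the greedy
algorithm \ok\ comes within a factor $3$ of the optimal cost $C$. The tasks are
assumed to be monotonic (Equations~\eqref{eq.time} and~\eqref{eq.work} below),
and a pack may contain any number of them. The proof uses seven lemmas. Six of
them locate an iteration in which the longest task takes time at most $C$ and
the total work is at most $pC$. The remaining one is a strip-packing
inequality, which accounts for the processors left unused when tasks of
different widths do not fit together.

We look at a different iteration: the first one in which the longest task
takes time at most $2C$. Up to that point, a task that has received extra
processors is still longer than $C$. Such tasks are too few to fill the
platform, so they all go into the first pack, and every other task needs just
one processor. Hence no pack but the last has an unused processor, and the
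strip-packing inequality is not needed. The same observation shows that the
algorithm does not stop too soon, so we do not have to track how the work and
the longest time evolve along the run. The whole proof
(Theorem~\ref{th.three}) takes three short paragraphs and relies on no earlier
result.

We then determine the exact constant, under the same hypotheses: \ok\ is a
$2$-approximation (Theorem~\ref{th.two}), and its worst-case ratio tends to
$2$ as $p$ grows (Theorem~\ref{th.lower}). The last theorem also settles a
question left open in~\cite[Section~5]{aupy}: the variant with at most $k$
tasks per pack is not a $3$-approximation when $p>3k$.

Section~\ref{sec.related} reviews earlier analyses and the ideas that we
borrow. Section~\ref{sec.pb} sets up the model, Section~\ref{sec.theory}
contains the algorithm and the proofs, and Section~\ref{sec.conc} concludes.

\section{Related work}
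\label{sec.related}

Once each task has a fixed number of processors, packs are the shelves, or
levels, of strip packing. Coffman et al.~\cite{coffman} showed that greedy
shelf algorithms have cost at most $\tmax+2A/p$, where $\tmax$ is the longest
execution time and $A$ is the total work. Turek, Wolf and Yu~\cite{twy} and
Ludwig and Tiwari~\cite{lt} showed how to transfer bounds of this kind to
tasks whose number of processors is to be chosen, by first selecting an
allocation for which both $\tmax$ and $A/p$ are small. The analysis
in~\cite{aupy} follows this two-phase scheme. So does the later
$(2d+1)$-approximation of Sun et al.~\cite{sun} for packs with $d$ types of
resources. This scheme is the simplest earlier route to the factor $3$ that we
know of, and the proof of Theorem~\ref{th.three} removes its strip-packing
phase.

The closest ideas come from the scheduling of monotonic tasks without the pack
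constraint. Belkhale and Banerjee~\cite{bb} already enlarged the allocation of
the longest task step by step. Mouni\'e, Rapine and Trystram~\cite{mrt99}
observed that, with a deadline of about twice the optimum, all tasks that need
several processors can start at time zero. This observation is the key to our
proof of Theorem~\ref{th.three}. What we add is that \ok\ passes through such
an allocation, and that its packs are then full. The allocation $\gamma$ and
Inequality~\eqref{eq.canon}, used for Theorem~\ref{th.two}, are also standard
tools from~\cite{mrt99,mrt07}. Ratios below $2$ are known without the pack
constraint~\cite{mrt07,jo}, but those schedules need not consist of packs. We
are not aware of an earlier proof that \ok\ has ratio $2$.

\section{Problem definition}
\label{sec.pb}

There are $n$ independent tasks $T_1,\dots,T_n$ and $p\geq 2$ identical
processors. (For $p=1$, all co-schedules have the same cost.)

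\textbf{Speedup profiles --}
On $j$ processors, task $T_i$ takes time $t_{i,j}>0$ and performs work
$j\,t_{i,j}$. As in~\cite{aupy}, tasks are \emph{monotonic} throughout: for
all $i$ and $1\leq j<p$,
\begin{align}
t_{i,j+1} &\leq t_{i,j}, \label{eq.time}\\
j\,t_{i,j} &\leq (j+1)\,t_{i,j+1}. \label{eq.work}
\end{align}
By~\eqref{eq.work}, one more processor at best halves the execution time.

\textbf{Co-schedules --}
An \emph{allocation} $\sigma$ gives $\sigma(i)\in\{1,\dots,p\}$ processors to
each task $T_i$. Its longest time and its total work are
\[
\tmax(\sigma)=\max_i t_{i,\sigma(i)}
\qquad\text{and}\qquad
A(\sigma)=\sum_i \sigma(i)\,t_{i,\sigma(i)}.
\]
We write $\sigma\leq\sigma'$ if $\sigma(i)\leq\sigma'(i)$ for all $i$.
By~\eqref{eq.work}, this implies $A(\sigma)\leq A(\sigma')$. A
\emph{co-schedule} is an allocation together with a partition of the tasks
into packs that use at most $p$ processors each. A pack is \emph{full} if it
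uses exactly $p$. A pack costs the time of its longest task, and a co-schedule
costs the sum of the costs of its packs.

\textbf{Optimization problem --}
\cosched{k} asks for a cheapest co-schedule among those with at most $k$ tasks
in every pack. For $k=p$ this limit is automatically satisfied. We take $k=p$
everywhere except in Section~\ref{sec.lower}.

\section{Theoretical results}
\label{sec.theory}

We recall the algorithm and prove the factor $3$ in Section~\ref{sec.approx}.
Sections~\ref{sec.two} and~\ref{sec.lower} give the exact constant, and are
not needed for that proof.

\subsection{Approximation algorithm}
\label{sec.approx}

Given an allocation $\sigma$, the procedure \makepack\ scans the tasks from
longest to shortest. It puts each one into the first pack that has room for
it, and opens a new pack if there is none. The cost of a pack is therefore the
time of the task that opened it. \ok\ (Algorithm~\ref{algo}) applies
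\makepack\ to a growing sequence of allocations. All ties are broken
arbitrarily.

\begin{algorithm}[htb]
\caption{\ok, from~\cite{aupy}.}
\label{algo}
$\sigma\leftarrow(1,\dots,1)$\;
\For{$\ell=0$ \KwTo $n(p-1)-1$}{
  Build a co-schedule with \makepack$(\sigma)$\;
  Let $T_{\is}$ be a longest task under $\sigma$\;
  \lIf{$A(\sigma)/p>\tmax(\sigma)$ or $\sigma(\is)=p$}{leave the loop}
  $\sigma(\is)\leftarrow\sigma(\is)+1$\;
}
\Return{the cheapest co-schedule built}\;
\end{algorithm}

Each iteration adds one processor, so the loop counter runs out only when
$\sigma$ has become $(p,\dots,p)$. Every other allocation that the algorithm
reaches is passed to \makepack.

Let $C$ be the optimal cost, and let $\sopt$ be the allocation of an optimal
co-schedule. That co-schedule runs all tasks on $p$ processors within time
$C$, so $\tmax(\sopt)\leq C$ and $A(\sopt)\leq pC$. A task is \emph{long}
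under an allocation if its execution time exceeds $C$.

\begin{theorem}[Aupy et al.~\cite{aupy}]
\label{th.three}
For monotonic tasks, \ok\ solves \cosched{p} within a factor $3$ of the
optimal cost.
\end{theorem}

\begin{proof}
Call an allocation $\sigma$ \emph{lean} if every task with more than one
processor is long. By~\eqref{eq.time}, a long task has fewer processors than
in $\sopt$. So a lean allocation satisfies $\sigma\leq\sopt$, and thus
$A(\sigma)\leq pC$. It follows that its long tasks use fewer than $p$
processors altogether. In particular, no task has $p$ processors.

The initial allocation is lean. Suppose that the current allocation is lean
and that $\tmax(\sigma)>2C$. Since $A(\sigma)/p\leq C$ and $\sigma(\is)<p$,
the algorithm gives $T_{\is}$ one more processor. This at best halves its
time, so $T_{\is}$ is still long and the new allocation is lean. It thus
differs from $(p,\dots,p)$, and another iteration takes place. As the loop is
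finite, some iteration has a lean allocation $\sigma$ with
$\tmax(\sigma)\leq 2C$.

In that iteration, \makepack\ scans the long tasks first, and they all fit in
the first pack. Every remaining task needs one processor, so pack $q+1$ is
opened only when pack $q$ is full. Let $h_q$ be the cost of pack $q$. The tasks
that fill pack $q$ then take time at least $h_{q+1}$ each, so their work is at
least $p\,h_{q+1}$. Summing over $q$, the co-schedule costs
\[
h_1+\sum_{q\geq1}h_{q+1}\;\leq\;\tmax(\sigma)+\frac{A(\sigma)}{p}
\;\leq\;2C+C.\qedhere
\]
\end{proof}

\subsection{A sharper ratio}
\label{sec.two}

The proof above pays $2C$ for the first pack and $C$ for all the others. If we
let the algorithm run until no task is long, the first pack costs at most $C$.
One more work estimate shows that the others still cost at most $C$.

\begin{theorem}
\label{th.two}
For monotonic tasks, \ok\ solves \cosched{p} within a factor $2$ of the
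optimal cost.
\end{theorem}

\begin{proof}
If $n=1$, the algorithm goes on until its last iteration, which builds a
co-schedule of cost $t_{1,p-1}\leq 2t_{1,p}=2C$. Assume now that $n\geq2$. Let
$\gamma(i)$ be the least $j$ such that $t_{i,j}\leq C$. Then
$\gamma\leq\sopt$, so $A(\gamma)\leq pC$. By~\eqref{eq.work} and the
minimality of $\gamma(i)$,
\begin{equation}
\gamma(i)\,t_{i,\gamma(i)}>(\gamma(i)-1)\,C \qquad\text{for all } i.
\label{eq.canon}
\end{equation}
Hence $\gamma\neq(p,\dots,p)$, for otherwise $A(\gamma)>2(p-1)C\geq pC$.

\smallskip
\emph{The algorithm calls \makepack$(\gamma)$.}
Initially $\sigma\leq\gamma$. If $\sigma\leq\gamma$ and $\sigma\neq\gamma$,
then some task is long, and therefore $T_{\is}$ is long. Thus
$\sigma(\is)<\gamma(\is)\leq p$ and $A(\sigma)/p\leq C<\tmax(\sigma)$. The
algorithm increments $\sigma(\is)$, which preserves $\sigma\leq\gamma$. So it
reaches $\gamma$, and since $\gamma\neq(p,\dots,p)$, it passes $\gamma$ to
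\makepack.

\smallskip
\emph{When this call opens pack $q+1$, with $q\geq1$, the tasks scanned so
far, including the current one, use more than $qp$ processors.}
Let the current task have $s$ processors and execution time $h$. If $q=1$, the
claim just says that this task does not fit in the first pack. If $s=1$, the
claim holds because the first $q$ packs are full. The remaining case, $q\geq2$
and $s\geq2$, cannot occur. Indeed, \eqref{eq.canon} gives $sh>(s-1)C$, and so
$h>C/2$. Each of the first two packs already uses at least $p-s+1$ processors,
for tasks of time at least $h$. This would give
\[
A(\gamma)\;\geq\;sh+2(p-s+1)h\;>\;(s-1)C+(p-s+1)C\;=\;pC.
\]

\smallskip
\emph{The resulting co-schedule costs at most $2C$.}
List the times $t_{i,\gamma(i)}$ from largest to smallest, writing the time of
$T_i$ once for each of its $\gamma(i)$ processors. The entries add up to
$A(\gamma)$. Let $h_q$ be the cost of pack $q$. If pack $q+1$ exists, the
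previous claim shows that the first $qp$ entries are all at least $h_{q+1}$.
So the $q$-th block of $p$ consecutive entries adds up to at least
$p\,h_{q+1}$. Summing over $q$, the cost is at most
$h_1+A(\gamma)/p\leq 2C$.
\end{proof}

\subsection{Lower bounds}
\label{sec.lower}

For $k<p$, Aupy et al.\ adapt \ok\ by making \makepack\ skip every pack that
already holds $k$ tasks. The rest of the algorithm is unchanged. A single
instance gives a lower bound for every $k$.

\begin{theorem}
\label{th.lower}
For all $p\geq2$ and $1\leq k\leq p$, there is an instance of \cosched{k} with
monotonic tasks on which \ok\ returns
$\frac{p}{p+1}\bigl\lceil\frac{p+1}{k}\bigr\rceil$ times the optimal cost.
This ratio equals $\frac{2p}{p+1}$ if $k=p$, and it exceeds $3$ if $p>3k$.
\end{theorem}

\begin{proof}
Take $p+1$ tasks with $t_{i,j}=1/j$. The total work is $p+1$ under every
allocation. Running the tasks one at a time on all processors costs $(p+1)/p$,
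which is therefore optimal. In its first iteration, \ok\ builds
$\lceil(p+1)/k\rceil$ packs of cost $1$. It then stops, because
$A(\sigma)/p>1=\tmax(\sigma)$. The resulting ratio is the one stated, and it
is at least $p/k$.
\end{proof}

\section{Conclusion}
\label{sec.conc}

For monotonic tasks and unrestricted packs, the factor $3$ of \ok\ follows
from one invariant: until the longest time drops to twice the optimum, the
tasks with several processors fit together in one pack. A later iteration
gives the factor $2$, which is the best constant valid for all $p$. When packs
are limited to $k$ tasks, the ratio can be as large as $p/k$, so a constant
guarantee for that case requires a change to the algorithm.

\begin{thebibliography}{9}

\bibitem{aupy}
{\sc Aupy, G., Shantharam, M., Benoit, A., Robert, Y., and Raghavan, P.}
\newblock Co-scheduling algorithms for high-throughput workload execution.
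\newblock arXiv:1304.7793, 2013. Also in {\em Journal of Scheduling 19\/}
(2016). Our references are to the arXiv version.

\bibitem{bb}
{\sc Belkhale, K.~P., and Banerjee, P.}
\newblock An approximate algorithm for the partitionable independent task
scheduling problem.
\newblock In {\em International Conference on Parallel Processing\/} (1990).

\bibitem{coffman}
{\sc Coffman~Jr, E.~G., Garey, M.~R., Johnson, D.~S., and Tarjan, R.~E.}
\newblock Performance bounds for level-oriented two-dimensional packing
algorithms.
\newblock {\em SIAM Journal on Computing 9}, 4 (1980), 808--826.

\bibitem{jo}
{\sc Jansen, K., and Ohnesorge, F.}
\newblock A practical 73/50 approximation for contiguous monotone moldable job
scheduling.
\newblock In {\em STACS\/} (2026). arXiv:2601.02836.

\bibitem{lt}
{\sc Ludwig, W., and Tiwari, P.}
\newblock Scheduling malleable and nonmalleable parallel tasks.
\newblock In {\em SODA\/} (1994).

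\bibitem{mrt99}
{\sc Mouni\'e, G., Rapine, C., and Trystram, D.}
\newblock Efficient approximation algorithms for scheduling malleable tasks.
\newblock In {\em SPAA\/} (1999).

\bibitem{mrt07}
{\sc Mouni\'e, G., Rapine, C., and Trystram, D.}
\newblock A $3/2$-approximation algorithm for scheduling independent monotonic
malleable tasks.
\newblock {\em SIAM Journal on Computing 37}, 2 (2007), 401--412.

\bibitem{sun}
{\sc Sun, H., Elghazi, R., Gainaru, A., Aupy, G., and Raghavan, P.}
\newblock Scheduling parallel tasks under multiple resources: List scheduling
vs.\ pack scheduling.
\newblock In {\em IPDPS\/} (2018).

\bibitem{twy}
{\sc Turek, J., Wolf, J.~L., and Yu, P.~S.}
\newblock Approximate algorithms for scheduling parallelizable tasks.
\newblock In {\em SPAA\/} (1992).

\end{thebibliography}

\end{document}
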